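\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand\epsilon{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\Tinf{T_{\mathrm{inf}}}
\newcommand\TR{T_{\mathrm{Rus}}}
\newcommand\cost{\mathcal{C}}
\newcommand\worst{\mathcal{K}}
\newcommand\J{\mathcal{J}}
\newcommand\one{\mathbf{1}}
\newcommand\norm[1]{\left\|#1\right\|}
\newcommand\abs[1]{\left|#1\right|}
\newcommand\ens[1]{\left\{#1\right\}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Worst-case null control cost near the minimal time of 1D first-order
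linear strictly hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Olive and Xin recently found the minimal null control time of
one-dimensional linear strictly hyperbolic systems, with time-independent
coefficients and controls on one side, for a class of row rank deficient
boundary coupling matrices. We determine how far such a result can be made
quantitative. Fix the speeds and any boundary coupling matrix, and consider the
largest cost, over the internal couplings bounded by $R$, of null
controllability in the minimal time plus a small fixed margin. We prove that it
is exponential in $R$, doubly exponential in $R$, or infinite, according to an
explicit criterion. It is doubly exponential in the class of Hu, Olive and Xin.
It is infinite for all other systems that have at least two controls and whose
minimal time depends on the internal coupling. For those, the cost can moreover
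blow up at any prescribed rate at the minimal time.
\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} 35L40; 93B05; 45D05

\tableofcontents

\section{Introduction and main results}

\subsection{Problem description}

\paragraph{General framework.}
This article deals with the size of the null controls of the system
\begin{equation}\label{syst}
\begin{dcases}
\partial_t y(t,x)+\Lambda(x)\partial_x y(t,x)=M(x)y(t,x),\\
y_-(t,1)=u(t),\quad y_+(t,0)=Qy_-(t,0),\\
y(0,x)=y^0(x),
\end{dcases}
\qquad (t,x)\in(0,T)\times(0,1).
\end{equation}
Here $y=(y_-,y_+)$ takes values in $\R^m\times\R^p$, with $m,p\geq1$ and
$n=m+p$, and $u$ is the control. The matrix
$\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ is Lipschitz continuous, and we
assume throughout that
\begin{equation}\label{speeds}
\lambda_1<\cdots<\lambda_m<0<\lambda_{m+1}<\cdots<\lambda_{m+p}
\quad\text{on }[0,1].
\end{equation}
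The boundary coupling matrix is $Q\in\R^{p\times m}$ and the internal coupling
matrix is $M\in L^\infty(0,1)^{n\times n}$. For $y^0\in L^2(0,1)^n$ and
$u\in L^2(0,T)^m$, the solution is understood along the characteristics, see
\cite[Appendix A]{CHOS21}. The travel times
$T_k=\int_0^1\abs{\lambda_k(x)}^{-1}dx$ satisfy $T_1<\cdots<T_m$ and
$T_{m+1}>\cdots>T_{m+p}$. We set $T_{m+p+1}=0$.

\paragraph{Control problems.}
We regard $\Lambda$ and $Q$ as fixed and let $M$ vary.

\begin{definition}
The cost $\cost_M(T)\in[0,+\infty]$ is the infimum of the numbers $K\geq0$ such
that, for each $y^0$, some control with $\norm{u}_{L^2}\leq K\norm{y^0}_{L^2}$
gives $y(T,\cdot)=0$. The minimal null control time is
$\Tinf(M)=\inf\ens{T>0:\cost_M(T)<+\infty}$.
\end{definition}

By the closed graph theorem, the cost is finite exactly when \eqref{syst} is
null controllable in time $T$, so this is the usual minimal time. The function
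$\cost_M$ is nonincreasing, and taking weak limits of controls shows that it is
right-continuous.

A formula for $\Tinf(M)$ tells us that controls exist in time
$\Tinf(M)+\epsilon$. We ask whether they can be bounded in terms of the size of
$M$, and by how much. The quantity to estimate is therefore
$$
\worst(R,\epsilon)=\sup_{\norm{M}_{L^\infty}\leq R}
\cost_M\big(\Tinf(M)+\epsilon\big).
$$

\subsection{Literature}

Russell \cite{Rus78} proved that \eqref{syst} is always null controllable in
time
$$\TR=T_{m+1}+T_m.$$
Shorter times are described by the canonical form $Q^c=LQU$ of \cite{HO22}. In
this decomposition $L$ is unit lower triangular, $U$ is invertible and upper
triangular, and the nonzero entries of $Q^c$ are ones, lying in distinct rows
and distinct columns. Let $(r_k,c_k)$ be their positions, with
$r_1<r_2<\cdots$. Let $\rho_0\in\ens{0,\ldots,p}$ be the largest integer such
that the first $\rho_0$ rows of $Q$ are linearly independent, so that $r_k=k$
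for $k\leq\rho_0$. Set
\begin{align*}
T_-&=\max\ens{T_m,\quad T_{m+1},\quad \max_k\,(T_{m+r_k}+T_{c_k})},\\
T_+&=\max\ens{\max_{k\leq\rho_0}\,(T_{m+k}+T_{c_k}),\quad T_{m+\rho_0+1}+T_m},
\end{align*}
where maxima over empty sets are omitted. By \cite[Theorem 1.11]{HO22},
\begin{equation}\label{range}
\inf_M\Tinf(M)=T_-,\qquad \sup_M\Tinf(M)=T_+\leq\TR.
\end{equation}
The minimal time is thus known when $T_-=T_+$, which includes the full row rank
case \cite{HO21a}. Two further situations are settled for all bounded $M$.
\begin{itemize}
\item The case $m=1$ was solved in \cite{HO21b} with the Titchmarsh convolution
theorem.
\item Hu, Olive and Xin \cite{HOX26} assume that
\begin{equation}\label{hyp}
2\leq m\leq p\ \text{ and the upper left $(m-1)\times(m-1)$ block of $Q$ is
invertible.}
\end{equation}
They show that $\Tinf(M)$ is the larger of
$\max_{k\leq m-1}(T_{m+k}+T_{c_k})$ and $\alpha(M)+T_m$, where
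$\alpha(M)\in[0,T_{2m}]$ is determined by $Q$ and by the intervals on which
some traces of a backstepping kernel vanish. This sharpens the upper bound of
Coron and Nguyen \cite{CN19,CN21}.
\end{itemize}
See \cite{HO25} for regular coefficients, and \cite{HO26} for a survey.

For $m\geq2$ and arbitrary $M$, these controllability results below the time
$\TR$ rest on the compactness-uniqueness method (see \cite{DO18}), which gives
no bound on the controls. For wave equations, the dependence of the cost on a
potential is a classical subject \cite{Zua93,DZZ08}, and its behavior near the
minimal time is estimated in \cite{LL16}. We do not know of an earlier estimate
of $\worst(R,\epsilon)$ for $m\geq2$ in times shorter than $\TR$.

\subsection{Main results and comments}

\begin{definition}
The pair $(\Lambda,Q)$ is of type I if $m=1$ or $T_-=\TR$. It is of type III if
$\rho_0\leq m-2$ and $T_-<T_+$. It is of type II in all other cases.
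\end{definition}

Types I and III are disjoint by \eqref{range}. The equality $T_-=\TR$ means
that the first row of $Q$ is a nonzero multiple of $(0,\ldots,0,1)$.

\begin{theorem}\label{main}
Assume \eqref{speeds} and let $Q\in\R^{p\times m}$. There are $C>0$ and
$\epsilon_0\in(0,1]$, depending only on $\Lambda,Q$, and for each
$\epsilon\in(0,\epsilon_0)$ there are $c>0$ and $R_0\geq1$, such that:
\begin{enumerate}[(i)]
\item for type I, \quad $e^{cR}\leq\worst(R,\epsilon)\leq e^{CR}$ \quad for
$R\geq R_0$;
\item for type II, \quad
$\exp(e^{cR})\leq\worst(R,\epsilon)\leq
\exp\big(e^{CR}\log\frac2\epsilon\big)$ \quad for $R\geq R_0$;
\item for type III, \quad $\worst(R,\epsilon)=+\infty$ \quad for every $R>0$.
\end{enumerate}
The upper bounds hold for all $R\geq1$ and $\epsilon\in(0,1]$.
\end{theorem}

\begin{remark}
Every pair satisfying \eqref{hyp} is of type II. Conversely, if $m\geq2$ and
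$T_-<T_+$, then every pair that does not satisfy \eqref{hyp} is of type III
(see Lemma \ref{lem alg}). Hence the theorem of \cite{HOX26} has a quantitative
version that is uniform in $M$, its constant has to be doubly exponential, and
no such version exists for any further pair with $m\geq2$ whose minimal time
depends on $M$. We do not claim that the dependence on $\epsilon$ in (ii) is
optimal.
\end{remark}

The double exponential is not confined to a neighborhood of the minimal time.
It appears as soon as one goes below Russell's time:

\begin{theorem}\label{thm fixed}
Assume \eqref{speeds}, let $Q\in\R^{p\times m}$ and $T>T_+$. There are $c,C>0$,
depending on $\Lambda,Q,T$, such that, for all large $R$,
\begin{align*}
e^{cR}&\leq\sup_{\norm{M}_{L^\infty}\leq R}\cost_M(T)\leq e^{CR}
&&\text{if }T\geq\TR,\\
\exp(e^{cR})&\leq\sup_{\norm{M}_{L^\infty}\leq R}\cost_M(T)\leq\exp(e^{CR})
&&\text{if }T<\TR.
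\end{align*}
\end{theorem}

For $2\leq m\leq p$ and $Q$ in the generic class of \cite{CN21}, $T_+$ is the
Coron--Nguyen time $\max_{k\leq m}(T_{m+k}+T_k)$. The second line then covers
the whole range of times gained in that work.

For types I and II and a fixed $M$, Theorem \ref{main} shows that the cost
grows at most like a power of $1/(T-\Tinf(M))$. For type III, on a whole
interval of times and up to a fixed factor, monotonicity and right-continuity
are the only constraints:

\begin{theorem}\label{thm profile}
Assume \eqref{speeds} and that $(\Lambda,Q)$ is of type III. Then
$$T_0=\max\ens{T_-,\quad T_{m+\rho_0+1}+T_{m-1},\quad T_{m+\rho_0+2}+T_m}$$
is smaller than $T_+$, and there is $C>0$, depending only on $\Lambda,Q$, with
the following property. For every $R>0$ and every nonincreasing
right-continuous function $\omega:[T_0,T_+)\to[1,+\infty]$, there is $M$ with
$\norm{M}_{L^\infty}\leq R$ such that
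$$C^{-1}\omega(T)\leq\cost_M(T)\leq C\omega(T),\qquad\forall T\in[T_0,T_+).$$
\end{theorem}

Since $\omega$ may be infinite, this prescribes both the minimal time in
$(T_0,T_+)$ and the blow-up rate of the cost there. All the matrices $M$ in our
lower bounds are of class $C^\infty$ when $\Lambda$ is.

\begin{example}\label{ex}
Let $m=p=2$, with any speeds satisfying \eqref{speeds}. The matrices
$$
Q=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
Q=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
Q=\begin{pmatrix}0&0\\1&0\end{pmatrix}
$$
give types I, II and III respectively. For $m=p=3$ and $Q=\diag(1,0,0)$, the
pair is of type III if $T_5+T_3>T_4+T_1$, and of type II otherwise.
\end{example}

\paragraph{Organization of the paper.}
Section \ref{sect back} collects standard facts. Section \ref{sect red} turns
the control problem into Volterra equations whose kernels are bounded by
$e^{CR}$. The upper bounds are proved in Section \ref{sect up}, and the lower
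bounds and Theorem \ref{thm profile} in Section \ref{sect low}. Theorems
\ref{main} and \ref{thm fixed} are deduced in Section \ref{sect proof}, and
Section \ref{sect ex} treats the example.

\paragraph{Notations.}
We write $a_i=T_{m+i}$, $b_j=T_j$ for $j\leq m$, and
$\phi_k(x)=\int_0^x\lambda_k(\xi)^{-1}d\xi$. The $k$-th characteristic through
$(t,0)$ is thus $x\mapsto(t+\phi_k(x),x)$. The $k$-th row of a matrix $G$ is
$G_k$, the canonical basis of $\R^m$ is $(e_j)$, and
$$\J=\ens{1,\ldots,m}\setminus\ens{c_1,\ldots,c_{\rho_0}}.$$
Functions of time are extended by zero outside their interval of definition,
$\check f(t)=f(-t)$, and $\hat f(\xi)=\int e^{-\mathrm{i}t\xi}f(t)\,dt$.
Unmarked norms are $L^2$ norms. Unless otherwise stated, $C$ depends only on
$\Lambda,Q$ and may change from line to line. In Sections
\ref{sect back}--\ref{sect up} we assume $\norm{M}_{L^\infty}\leq R$ with
$R\geq1$.

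\section{Background results}\label{sect back}

\subsection{Solutions on the whole strip}

A \emph{global solution} is a locally square integrable solution of the first
line of \eqref{syst} on $\R\times[0,1]$. Its \emph{trace} is $z=y(\cdot,0)$. We
use the following consequences of the method of characteristics and of
Gronwall's inequality. The first one is the exchange of $t$ and $x$ used by Li
and Rao \cite{LR03}.
\begin{itemize}
\item Each $z\in L^2_{\mathrm{loc}}(\R)^n$ is the trace of a unique global
solution, and $y(t,\cdot)$ depends only on the values of $z$ in
$[t-a_1,t+b_m]$.
\item The problem with $y_-(\cdot,0)$ and $y_+(\cdot,1)$ prescribed is
well-posed backward in time.
\item For this backward problem and for \eqref{syst}, on time intervals of
length at most $C$, the solution and its boundary values are bounded in $L^2$
by $e^{CR}$ times the data.
\end{itemize}
Solutions on adjacent time intervals can be glued when they agree at the common
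time.

\subsection{The theorem of supports}

We need Titchmarsh's theorem in the following form \cite[Theorem 4.3.3]{Hor90}.

\begin{theorem}\label{titch}
If $f,g$ are nonzero compactly supported distributions on $\R$, then
$\max\supp(f*g)=\max\supp f+\max\supp g$.
\end{theorem}

\subsection{Consequences of the canonical form}

\begin{lemma}\label{lem alg}
\begin{enumerate}[(a)]
\item The vectors $Q_k$ $(k\leq\rho_0)$ and $e_j$ $(j\in\J)$ form a basis of
$\R^m$.
\item If $T\geq a_k+b_{c_k}$ for all $k\leq\rho_0$, then, for every $t$, the
vectors $e_j$ with $t<b_j$ and $Q_k$ with $k\leq\rho_0$, $t>T-a_k$, are
linearly independent.
\item If $T_-<T_+$, then $T_+=a_{\rho_0+1}+b_m$, $\rho_0<p$ and $m\in\J$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\leq\rho_0$, the $k$-th row of $LQ$ is the $c_k$-th row of $U^{-1}$,
whose first nonzero entry is in column $c_k$. Hence a nontrivial combination of
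$Q_1,\ldots,Q_k$ has its first nonzero entry in one of the columns
$c_1,\ldots,c_k$. This gives (a). In (b), the rows involved are
$Q_1,\ldots,Q_k$ for some $k$, and $b_{c_l}\leq T-a_l<t$ for $l\leq k$. The
vectors $e_j$ involved therefore have $j>c_1,\ldots,c_k$, and (b) follows.

The terms $a_k+b_{c_k}$ with $k\leq\rho_0$ occur in $T_-$. So $T_-<T_+$ forces
$T_+=a_{\rho_0+1}+b_m$. This number would be at most $T_-$ if $\rho_0=p$, or if
$c_k=m$ for some $k\leq\rho_0$.
\end{proof}

\section{Reduction to Volterra equations with exponential bounds}
\label{sect red}

In \cite{HO22,HOX26} the system is simplified by backstepping, after the
diagonal of $M$ has been removed. That removal can multiply the other entries
by $e^{CR}$, and the standard kernel estimates would then lose one exponential.
We work instead with minors of the transfer matrix from $x=0$ to $x=1$, a device
familiar from the scattering theory of first-order systems \cite{BC84}.

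\begin{lemma}\label{lem volterra}
There are $G\in L^\infty(0,\infty)^{p\times n}$ and
$H\in L^\infty(0,\infty)^{m\times n}$, supported in $[0,C]$ and bounded by
$e^{CR}$, such that the following holds for every global solution $y$ with
trace $z$ and every $T\in\R$.
\begin{enumerate}[(a)]
\item $y=0$ for $t>T$ if and only if $z=0$ on $(T,\infty)$ and
$$z_{m+i}(t)+\int_0^\infty G_i(\sigma)z(t+\sigma)\,d\sigma=0
\quad\text{for }t>T-a_i,\quad 1\leq i\leq p.$$
\item $y=0$ for $t<0$ if and only if $z=0$ on $(-\infty,0)$ and
$$z_j(t)+\int_0^\infty H_j(\sigma)z(t-\sigma)\,d\sigma=0
\quad\text{for }t<b_j,\quad 1\leq j\leq m.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (b) is (a) for the system obtained by reversing time and the order of
the components. We prove (a).
\begin{enumerate}
\item \emph{The transfer matrix.} Let $n_{ij}=m_{ij}/\lambda_i$. Solve the
equation in the $x$ direction by Duhamel's series, with the off-diagonal part
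of $M$ as the perturbation. The term of order $k$ in $y_i(t,1)$ is the sum, over
the sequences $j_0,\ldots,j_k=i$ with $j_l\neq j_{l-1}$, of
$$
\int_{0<x_1<\cdots<x_k<1}\ \prod_{l=1}^k n_{j_lj_{l-1}}(x_l)\,
\exp\Big(\sum_{l=0}^k\int_{x_l}^{x_{l+1}}n_{j_lj_l}\Big)\,
z_{j_0}(t-\tau)\,dx_1\cdots dx_k,
$$
where $x_0=0$, $x_{k+1}=1$ and
$\tau=\sum_{l=0}^k(\phi_{j_l}(x_{l+1})-\phi_{j_l}(x_l))\in[-b_m,a_1]$. For
$k\geq1$, \eqref{speeds} gives $\abs{\partial\tau/\partial x_1}\geq1/C$. Taking
$\tau$ as a variable in place of $x_1$, we see that the term of order $k$ is a
convolution with a function bounded by $e^{CR}(CR)^k/(k-1)!$. Therefore
$y(\cdot,1)=\Phi*z$ with
$$
\Phi=\diag\Big(e^{\int_0^1n_{ii}}\,\delta_{\phi_i(1)}\Big)_{1\leq i\leq n}
+\Phi^0,\qquad
\norm{\Phi^0}_{L^\infty}\leq e^{CR},\quad\supp\Phi^0\subset[-b_m,a_1].
$$

\item \emph{Its minors.} We take determinants with convolution as the product.
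Each minor of $\Phi$ is a function bounded by $e^{CR}$ and supported in
$[-C,C]$, plus one Dirac mass if the minor is principal. For the principal
minor with indices $m+1,\ldots,m+k$, this mass is $E_k\delta_{s_k}$, where
$$s_k=a_1+\cdots+a_k,\qquad e^{-CR}\leq E_k\leq e^{CR}.$$
We set $s_0=0$ and $E_0=1$.

Every minor of order $k\leq p$ is supported in $(-\infty,s_k]$. Indeed,
$\int e^{\zeta t}d\Phi(t)=Y(1)$, where $Y'=\Lambda^{-1}(\zeta+M)Y$ and
$Y(0)=\mathrm{Id}$. The $k$-th exterior power $Z$ of $Y$ solves
$Z'=(\zeta D(x)+O(R))Z$, with $D$ diagonal and the term $O(R)$ independent of
$\zeta$. The entries of $D$ are sums of $k$ distinct numbers $1/\lambda_j$, so
they are at most $1/\lambda_{m+1}+\cdots+1/\lambda_{m+k}$. By Gronwall's
inequality, $\abs{Z(1)}\leq e^{CR}e^{s_k\operatorname{Re}\zeta}$ for
$\operatorname{Re}\zeta\geq0$. The Paley--Wiener theorem gives the claim.

\item \emph{Elimination.} Assume that $z=0$ on $(T,\infty)$, which is clearly
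necessary. Then $y=0$ for $t>T+a_1$. By uniqueness for the backward problem,
$y=0$ for $t>T$ if and only if all the functions $\eta_l=y_{m+l}(\cdot,1)$
vanish on $(T,\infty)$.

Let $D_i$ be the determinant of the $i\times i$ matrix whose $l$-th row is
$$(\Phi_{m+l,m+1},\ \ldots,\ \Phi_{m+l,m+i-1},\ \eta_l).$$
Suppose that $\eta_1,\ldots,\eta_{i-1}$ vanish on $(T,\infty)$. Expanding along
the last column and using Step 2, we get, for some bounded $g$,
$$D_i(t+s_{i-1})=E_{i-1}\eta_i(t)+\int_0^\infty g(\sigma)\eta_i(t+\sigma)\,
d\sigma,\qquad t>T.$$
This is a Volterra operator of the second kind applied to $\eta_i$, which is
zero for large $t$. By induction on $i$, all the $\eta_i$ vanish on
$(T,\infty)$ if and only if $D_i=0$ on $(T+s_{i-1},\infty)$ for all $i$.

Now insert $\eta_l=\sum_j\Phi_{m+l,j}*z_j$ in $D_i$. The coefficient of $z_j$
is zero or, up to its sign, a minor of order $i$, and it is principal only for
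$j=m+i$. By Step 2,
$$E_i^{-1}D_i(t+s_i)=z_{m+i}(t)+\int_0^\infty G_i(\sigma)z(t+\sigma)\,d\sigma,$$
with $G_i$ as in the statement. Finally, $t+s_i>T+s_{i-1}$ means $t>T-a_i$.
\qedhere
\end{enumerate}
\end{proof}

For a function $v$ with values in $\R^m$, set $z=(v,Qv)$ and
$$
Wv(t)=Qv(t)+\int_0^\infty G(\sigma)z(t+\sigma)\,d\sigma,\qquad
Av(t)=v(t)+\int_0^\infty H(\sigma)z(t-\sigma)\,d\sigma.
$$
Given $y^0$, let $\bar y$ be the global solution with $\bar y(0,\cdot)=y^0$
that solves \eqref{syst} with $u=0$ for $t>0$, and satisfies $\bar y_-(t,0)=0$,
$\bar y_+(t,1)=0$ for $t<0$. Set
$$\bar v=\bar y_-(\cdot,0),\qquad f_j=(A\bar v)_j|_{(0,b_j)}.$$
Thus $f\in F=\prod_{j\leq m}L^2(0,b_j)$ and $\norm f\leq e^{CR}\norm{y^0}$.

\begin{proposition}\label{prop red}
Let $\max\ens{a_1,b_m}\leq T\leq\TR+1$. The datum $y^0$ can be steered to zero
in time $T$ if and only if some $v\in L^2(0,T)^m$ satisfies
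\begin{align}
(Av)_j&=f_j\quad\text{on }(0,b_j), &&1\leq j\leq m,\label{initial}\\
(Wv)_i&=0\quad\text{on }(T-a_i,T), &&1\leq i\leq p.\label{final}
\end{align}
In that case there is a null control with
$\norm u\leq e^{CR}(\norm v+\norm{y^0})$. Moreover, the map $y^0\mapsto f$ is
onto $F$.
\end{proposition}

\begin{proof}
Given $v$, let $y$ be the global solution whose trace is $(v,Qv)$ for $t>0$ and
that of $\bar y$ for $t<0$. Lemma \ref{lem volterra}(b), applied to $y-\bar y$,
gives $y(0,\cdot)=y^0$. Since $T\geq a_1$, Lemma \ref{lem volterra}(a) gives
$y(T,\cdot)=0$. The control $u=y_-(\cdot,1)$ satisfies the estimate, by the
bound on $\Phi$. Conversely, extend a null controlled solution by $\bar y$ for
$t<0$ and by zero for $t>T$. The same lemma shows that $v=y_-(\cdot,0)$
satisfies \eqref{initial} and \eqref{final}.

Now take any $\tilde f\in F$, and solve the Volterra equation $Av=\tilde f$ on
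$(0,b_m)$. Let $y$ be the global solution with trace $(v,Qv)$, and let
$y^0=y(0,\cdot)$. The function equal to $y-\bar y$ for $t>0$ and to zero for
$t<0$ is a global solution. By Lemma \ref{lem volterra}(b), the image of $y^0$
is $\tilde f$.
\end{proof}

For $T=\TR$, the function $v=\bar v\,\one_{(0,b_m)}$ satisfies \eqref{initial}
and \eqref{final}. This gives the quantitative form of Russell's theorem:
\begin{equation}\label{russell}
\cost_M(\TR)\leq e^{CR}.
\end{equation}

\section{Upper bounds}\label{sect up}

\subsection{Reduction to a square system}

For $\alpha\in[0,a_{\rho_0+1}]$, consider the $m$ conditions
\begin{equation}\label{square}
(Wv)_k=0\ \text{ on }(T-a_k,T)\quad(k\leq\rho_0),\qquad
v_j=0\ \text{ on }(T-\alpha,T)\quad(j\in\J),
\end{equation}
and the time
$$T(\alpha)=\max\ens{a_1,\quad\max_{k\leq\rho_0}(a_k+b_{c_k}),\quad\alpha+b_m}.$$
We call $\alpha$ \emph{admissible} if \eqref{square} implies \eqref{final} for
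all $T\geq a_1$ and $v\in L^2(0,T)^m$. Part (b) below is the splitting argument
of \cite{HOX26}, together with the use of Titchmarsh's theorem in \cite{HO21b},
rewritten for the operator $W$.

\begin{lemma}\label{lem adm}
\begin{enumerate}[(a)]
\item The number $\alpha=a_{\rho_0+1}$ is admissible, and $T(\alpha)=T_+$.
\item If $\J=\ens m$ and $m\leq p$, then some admissible $\alpha$, depending on
$M$, satisfies $T(\alpha)\leq\Tinf(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $(T-\alpha,T)$, conditions \eqref{square} form a homogeneous Volterra
system whose leading matrix is invertible by Lemma \ref{lem alg}(a). So $v=0$
there, which gives \eqref{final} for $i>\rho_0$.

(b) The entries of $W$ are convolutions with reflections of measures
$q\delta_0+g(\sigma)d\sigma$, where $g\in L^\infty_{\mathrm{loc}}[0,\infty)$.
These measures form a commutative ring, in which those with $q\neq0$ are
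invertible. By Lemma \ref{lem alg}(a), the upper left $(m-1)\times(m-1)$ block
of $Q$ is invertible, hence so is that of $W$. For $k\geq m$, the first $m-1$
equations of \eqref{final} hold on $(T-a_k,T)$, and we use them to eliminate
$v_1,\ldots,v_{m-1}$ from the $k$-th one. It becomes
$$\check\mu_k*v_m=0\quad\text{on }(T-a_k,\infty),$$
for a measure $\mu_k$ on $[0,a_k]$ that does not depend on $T$. Let
$\ell_k=\min\supp\mu_k$, with $\ell_k=a_k$ if $\mu_k=0$. By Theorem
\ref{titch}, this equation means that $v_m=0$ on $(T-a_k+\ell_k,T)$. Thus
\eqref{final} is equivalent to \eqref{square} with
$\alpha=\max_{k\geq m}(a_k-\ell_k)$.

In view of \eqref{range}, it remains to show that $\Tinf(M)\geq\alpha+b_m$.
Suppose that the system is null controllable in a time $T<\alpha+b_m$. Then
$T\geq T_-$. By Proposition \ref{prop red}, the map $v\mapsto(Av)_m$ sends the
closed subspace defined by \eqref{final} onto $L^2(T-\alpha,b_m)$. On that
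subspace $v_m$ vanishes on $(T-\alpha,b_m)$, so only the integral part of $A$
remains and the map is compact. This is a contradiction.
\end{proof}

\subsection{A quantitative compactness-uniqueness argument}

In the usual argument, the unobservable solutions form a finite-dimensional
space that is invariant under time differentiation. We replace the dimension by
a Hilbert--Schmidt count, and the derivative by translations of length at most
$\epsilon$. Spending a little extra time to remove finitely many modes is also
the idea of Haraux \cite{Har89}. Write $\tau_hw=w(\cdot+h)$.

\begin{lemma}\label{lem poly}
Let $P$ be a polynomial of degree at most $N$, the moduli of whose coefficients
add up to $1$. Let $b,h>0$ and let $w\in L^2(\R)^m$ vanish outside $[Nh,b]$.
Then
$$\norm w\leq(2\lceil b/h\rceil)^N\norm{P(\tau_h)w}.$$
\end{lemma}

\begin{proof}
Let $K=\lceil b/h\rceil$, let $\abs\zeta\leq1$, and let $g$ be supported in
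$[0,b]$. Since $g$ and $\tau_{\pm Kh}g$ have essentially disjoint supports, a
telescoping sum gives
$$\norm g\leq\norm{g-\zeta^K\tau_{\pm Kh}g}\leq K\norm{g-\zeta\tau_{\pm h}g}.$$
Write $P(X)$ as a constant $\gamma$ times at most $N$ factors of the form
$1-\zeta X$ or $X-\zeta$, with $\abs\zeta\leq1$. The normalization gives
$\abs\gamma\geq2^{-N}$. We apply the inequality to one factor at a time, noting
that all intermediate functions are supported in $[0,b]$.
\end{proof}

\begin{proposition}\label{prop up}
If $\alpha$ is admissible and $0<\epsilon\leq1$, then
$\cost_M(T(\alpha)+\epsilon)\leq\exp\big(e^{CR}\log\frac2\epsilon\big)$.
\end{proposition}

\begin{proof}
Let $T_*=T(\alpha)$ and $T=T_*+\epsilon$. Write \eqref{square} as $(Bv)_k=0$ on
$(T-d_k,T)$ for $1\leq k\leq m$, where each $d_k\leq a_1$ equals $a_k$ or
$\alpha$. The operators $A$ and $B$ are convolutions on $L^2(\R)^m$. For their
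adjoints, $A^*\varphi(t)$ involves only times $\geq t$ and $B^*\psi(t)$ only
times $\leq t$. Define
$$
\mathcal E_T=F\times\prod_{k\leq m}L^2(T-d_k,T),\qquad
S_T(\varphi,\psi)=(A^*\varphi+B^*\psi)|_{(0,T)},
$$
and similarly $\mathcal E_{T_*}$ and $S_{T_*}$.
\begin{enumerate}
\item \emph{Duality.} It suffices to prove that
\begin{equation}\label{obs}
\norm\varphi\leq K\norm{S_T(\varphi,\psi)}\quad\text{on }\mathcal E_T,\qquad
K=\exp\Big(e^{CR}\log\frac2\epsilon\Big).
\end{equation}
Indeed, the Riesz theorem then gives $v\in L^2(0,T)^m$ with
$\norm v\leq K\norm f$ and
$\langle v,S_T(\varphi,\psi)\rangle=\langle f,\varphi\rangle$ on
$\mathcal E_T$. This is \eqref{initial} together with \eqref{square}, and
Proposition \ref{prop red} applies.

\item \emph{An estimate in finite codimension at time $T_*$.} Let $S^0$ be the
operator $S_{T_*}$ without its integral terms. For a.e.\ $t$,
$S^0(\varphi,\psi)(t)$ is a combination of linearly independent vectors, whose
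coefficients are the components of $\varphi(t),\psi(t)$ that are allowed to be
nonzero. The independence comes from Lemma \ref{lem alg}(b) if $t<T_*-\alpha$,
and from Lemma \ref{lem alg}(a) if $t>T_*-\alpha\geq b_m$. Only finitely many
families of vectors occur, so $\norm X\leq C_0\norm{S^0X}$ on
$\mathcal E_{T_*}$, where $C_0$ depends only on $Q$.

The Hilbert--Schmidt norm of $S_{T_*}-S^0$ is at most $e^{CR}$. Hence at most
$N$ of its singular values exceed $1/(2C_0)$, for an integer
$1\leq N\leq e^{CR}$. On a subspace $\mathcal E'\subset\mathcal E_{T_*}$ of
codimension at most $N$, we therefore have
\begin{equation}\label{codim}
\norm X\leq2C_0\norm{S_{T_*}X}.
\end{equation}

\item \emph{Translations.} Let $(\varphi,\psi)\in\mathcal E_T$ and
$\delta=\norm{S_T(\varphi,\psi)}$. For $0\leq s\leq\epsilon$, the restriction
$X_s$ of $(\tau_s\varphi,\tau_s\psi)$ to $(0,T_*)$ belongs to
$\mathcal E_{T_*}$. As $T_*\geq\max\ens{a_1,b_m}$, this restriction removes
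only negative times from $\tau_s\varphi$, and only times larger than $T_*$ from
$\tau_s\psi$. Consequently,
$$S_{T_*}X_s=\big(\tau_sS_T(\varphi,\psi)\big)|_{(0,T_*)},\qquad
\norm{S_{T_*}X_s}\leq\delta.$$
Let $h=\epsilon/N$. There are numbers $p_0,\ldots,p_N$ with
$\sum\abs{p_l}=1$ and $\sum p_lX_{lh}\in\mathcal E'$. If $P$ is the polynomial
with these coefficients, \eqref{codim} gives
$$\norm{P(\tau_h)\varphi}_{L^2(0,\infty)}\leq2C_0\delta.$$

\item \emph{Conclusion.} The function $w=A^*\varphi$ vanishes on
$(b_m,\infty)$. Since $B^*\psi=0$ on $(0,T-a_1)\supset(0,\epsilon)$, we also
have $\norm w_{L^2(0,\epsilon)}\leq\delta$. Let
$w_0=w\one_{(\epsilon,\infty)}$. Then $P(\tau_h)w_0$ vanishes for $t<0$, and
for $t>0$ it equals
$$A^*P(\tau_h)\varphi-P(\tau_h)\big(w\one_{(0,\epsilon)}\big).$$
Thus $\norm{P(\tau_h)w_0}\leq e^{CR}\delta$, and Lemma \ref{lem poly} yields
$$\norm w_{L^2(0,\infty)}\leq(CN/\epsilon)^Ne^{CR}\delta.$$
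Finally, $A^*\varphi=w$ is a Volterra equation of the second kind on $(0,b_m)$
with kernel bounded by $e^{CR}$, so that
$\norm\varphi\leq\exp(e^{CR})\norm w_{L^2(0,\infty)}$. Since $N\leq e^{CR}$, we
obtain \eqref{obs}.\qedhere
\end{enumerate}
\end{proof}

\section{Lower bounds}\label{sect low}

\subsection{An exponential lower bound in any time}

\begin{proposition}\label{prop exp}
For every $Q$ and $T>0$ there is $c>0$ such that, for all large $R$, some $M$
with $\norm M_{L^\infty}\leq R$ satisfies $\cost_M(T)\geq e^{cR}$.
\end{proposition}

\begin{proof}
Since $n\geq2$, there is a smooth path $w^0:[0,1]\to\R^n\setminus\ens0$ with
$w^0_-(0)=-Q^{\mathsf T}w^0_+(0)$ and $w^0_+(1)=0$. For $\mu\geq1$, set
$$w=e^{-\mu x}w^0,\qquad M=-\abs w^{-2}\Lambda w\,(w')^{\mathsf T}.$$
Then $\norm M_{L^\infty}\leq C\mu$ and $w'+M^{\mathsf T}\Lambda^{-1}w=0$. An
integration by parts gives
$$\frac d{dt}\int_0^1\Lambda^{-1}w\cdot y\,dx=-w_-(1)\cdot u(t).$$
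A null control for $y^0=\Lambda^{-1}w$ therefore satisfies
$\norm{y^0}^2\leq Ce^{-\mu}\sqrt T\norm u$. As
$\norm{y^0}\geq e^{-\mu/2}/C$, we get $\cost_M(T)\geq e^{\mu/2}/(C\sqrt T)$.
\end{proof}

\subsection{A doubly exponential lower bound below Russell's time}

When $T<\TR$, the initial and the final condition both constrain the trace on
the interval $(T-a_1,b_m)$. We choose couplings for which the two constraints
almost coincide at frequencies below $\Omega/2$. These couplings are of
polynomial size in $\Omega$, and a diagonal term of size $\log\Omega$ is enough
to produce them from bounded ones.

\begin{proposition}\label{prop double}
For every $Q$ and $T<\TR$ there is $c>0$ such that, for all large $R$, some $M$
with $\norm M_{L^\infty}\leq R$ satisfies $\cost_M(T)\geq\exp(e^{cR})$.
\end{proposition}

\begin{proof}
In this proof the constants may depend on $T$, and $\Omega$ is a large
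parameter. Increasing $T$ if needed, we assume $T\geq\max\ens{a_1,b_m}$. Write
$Q_1=(q_1,\ldots,q_m)$.
\begin{enumerate}
\item \emph{An approximate delay.} Let $\sigma_0=(\TR-T)/4<b_m$, and define
$x_*\in(0,1)$ by $\phi_m(x_*)=-\sigma_0$. Fix $d>0$ with $d<\sigma_0/3$ and
$d<\min_l\abs{\phi_l(x_*)}$. Let $\chi$ be a real even Gevrey function
supported in $[-d,d]$, with $\chi(0)=1$ and
$\abs{\hat\chi(\xi)}\leq Ce^{-c\sqrt{\abs\xi}}$. Set
$$\kappa(t)=\chi(t)\frac{\sin\Omega t}{\pi t},\qquad k=\kappa(\cdot-\sigma_0).$$
The function
$\hat\kappa(\xi)=\frac1{2\pi}\int_{\xi-\Omega}^{\xi+\Omega}\hat\chi$ is bounded
by $C$, and it differs from $1$ by at most $Ce^{-c\sqrt\Omega}$ for
$\abs\xi\leq\Omega/2$. By Plancherel's theorem,
\begin{equation}\label{approx}
\norm{\chi-\kappa*\kappa*\chi}\leq Ce^{-c\sqrt\Omega}.
\end{equation}
Fix an integer $l_0>b_m/(\sigma_0-d)$ and let
$h=\sum_{l=1}^{l_0}(-q_m)^{l-1}k^{*l}$. Then $h$ is supported in
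$[\sigma_0-d,\infty)$, it is bounded by $\Omega^C$, and
\begin{equation}\label{resolvent}
h+q_mk*h=k\quad\text{on }(-\infty,b_m).
\end{equation}

\item \emph{An auxiliary system.} The functions $\psi_j=\phi_j-\phi_m$ are
increasing for $j\neq m$. Let $\widetilde M$ have as its only nonzero entries
$$
\tilde m_{mj}=q_j\lambda_m\psi_j'\,h(\psi_j)\quad(j<m),\qquad
\tilde m_{m+1,m}=\lambda_{m+1}\psi_{m+1}'\,k(\psi_{m+1}).
$$
Then $\|\widetilde M\|_{L^\infty}\leq\Omega^C$. By the choice of $d$, we have
$\psi_j(x_*)<\sigma_0-d$ for $j<m$, and $\psi_{m+1}(x_*)>\sigma_0+d$. Hence the
$\tilde m_{mj}$ are supported in $[x_*,1]$, and $\tilde m_{m+1,m}$ is supported
in $[x_0,x_*]$ for some $x_0>0$ independent of $\Omega$.

Let $\varphi=\chi(\cdot-b_m+d)$, which is supported in $[b_m-2d,b_m]$. Take
$y^0_m(x)=\varphi(-\phi_m(x))$ and $y^0_l=0$ for $l\neq m$. Let $u$ be any null
control in time $T$ for this datum and the coupling $\widetilde M$. Extend the
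solution by zero for $t>T$, and set
$$v=y_-(\cdot,0),\qquad w=y_{m+1}(\cdot,0)=\sum_{j\leq m}q_jv_j.$$
The components $y_j$ with $j<m$ are transported freely, and they are the only
sources in the equation of $y_m$. So
\begin{equation}\label{vm}
\norm{v_m}\leq\Omega^C(\norm u+\norm{y^0}).
\end{equation}

\item \emph{The constraint from the initial condition.} For $j<m$ we have
$y_j(t,x)=v_j(t-\phi_j(x))$, and $v_j=0$ on $(-\infty,b_j)$. Let $0<t<b_m$. The
$m$-th characteristic through $(t,0)$ meets the initial line at the point
$x(t)$ given by $t+\phi_m(x(t))=0$. Integrating along it gives
$$\varphi(t)=v_m(t)+\sum_{j<m}q_j\int_0^{\psi_j(x(t))}h(\sigma)v_j(t-\sigma)\,
d\sigma.$$
For $\sigma>\psi_j(x(t))$ we have $t-\sigma<-\phi_j(x(t))\leq b_j$, so the
integrals can be extended to $(0,\infty)$. We convolve the resulting identity
with $\delta_0+q_mk$ and use \eqref{resolvent}. Since $3d<\sigma_0$, the
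function $k*\varphi$ vanishes on $(0,b_m)$, and we find
\begin{equation}\label{c1}
v_m+k*w=\varphi\quad\text{on }(0,b_m).
\end{equation}

\item \emph{The constraint from the final condition.} For $x<x_*$ we have
$y_m(t,x)=v_m(t-\phi_m(x))$. For $t>T-a_1$ we have $y_{m+1}(t+a_1,1)=0$.
Integration along the $(m+1)$-th characteristic therefore gives
\begin{equation}\label{c2}
w+\check k*v_m=0\quad\text{on }(T-a_1,\infty).
\end{equation}
For $t\in\supp\varphi$, the value $k*w(t)$ involves only times at least
$b_m-3d-\sigma_0$, which is larger than $T-a_1=b_m-4\sigma_0$. As
$k*\check k=\kappa*\kappa$, \eqref{c1} and \eqref{c2} imply
$v_m-\kappa*\kappa*v_m=\varphi$ on $\supp\varphi$. We multiply by $\varphi$ and
use \eqref{approx} and \eqref{vm}:
$$
\norm\varphi^2=\langle v_m,\varphi-\kappa*\kappa*\varphi\rangle
\leq\Omega^Ce^{-c\sqrt\Omega}(\norm u+\norm{y^0}).
$$
Neither $\varphi$ nor $y^0$ depends on $\Omega$. Hence
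$\cost_{\widetilde M}(T)\geq e^{c\sqrt\Omega}$ for large $\Omega$, with a
smaller $c$.

\item \emph{Reduction of the size of the coupling.} Multiply $y_m$ by
$e^{-\mu x}$ and $y_{m+1}$ by $e^{-2\mu x}$, where $\mu>0$. The boundary
condition at $x=0$ is unchanged, and the new coupling $M$ has the entries
$$
m_{mm}=-\mu\lambda_m,\qquad m_{m+1,m+1}=-2\mu\lambda_{m+1},\qquad
m_{ij}=e^{-\mu x}\tilde m_{ij}\quad(i\neq j),
$$
the other diagonal entries being zero. Comparing data and controls gives
$\cost_{\widetilde M}(T)\leq e^\mu\cost_M(T)$. Since $\widetilde M=0$ on
$(0,x_0)$, the choice $\mu=C_1\log\Omega$ with $C_1$ large makes the
off-diagonal entries of $M$ at most $1$ in modulus. Thus
$$\norm M_{L^\infty}\leq C_2\log\Omega,\qquad
\cost_M(T)\geq\Omega^{-C_1}e^{c\sqrt\Omega}.$$
It remains to take $\Omega=e^{R/C_2}$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Prescribed cost for systems of type III}

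When $\rho_0\leq m-2$, the boundary conditions leave a direction in which $v$
can be changed without changing $v_m$. We use the coupling to force the
component of $v$ in this direction to be $-\check h*v_m$, where $h$ is a
distribution of our choice. The size of $h$ is unrelated to that of $M$, and
$h$ can have a different gain and delay in each frequency band.

\begin{proof}[Proof of Theorem \ref{thm profile}]
Let $i=\rho_0+1$. By Lemma \ref{lem alg}(c), $i\leq p$ and $T_+=a_i+b_m$, so
$D=T_+-T_0>0$. For $T\in[T_0,T_+)$ we write $\sigma=T_+-T\in(0,D]$. The
definition of $T_0$ gives
\begin{equation}\label{window}
b_{m-1}\leq T-a_i=b_m-\sigma<b_m\leq T-a_{i+1}.
\end{equation}
Since $\rho_0\leq m-2$, there is a unit vector $\nu\in\R^m$ with $\nu_m=0$ and
$Q_k\nu=0$ for all $k<i$.
\begin{enumerate}
\item \emph{The coupling.} Let $h$ be a real distribution with compact support
in $[0,\infty)$, to be chosen in Step 2. Let $\theta\in C_c^\infty(\R)$ be real
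with $\min\supp\theta=0$, and set $g=\theta\nu+(\theta*h)e_m$. The only nonzero
entries of $M$ are
$$m_{m+i,j}=\lambda_{m+i}\,(\phi_{m+i}-\phi_j)'\,g_j(\phi_{m+i}-\phi_j),
\qquad j\leq m.$$
As $g$ is smooth, multiplying $\theta$ by a small constant ensures
$\norm M_{L^\infty}\leq R$.

The components of $y_-$ are transported freely. For $v=y_-(\cdot,0)$, this
means that $v_j(-\phi_j(x))=y_j^0(x)$ prescribes $v_j$ on $(0,b_j)$, and that
$v_j(t)=u_j(t-b_j)$ afterwards. Integrating along the characteristics, we see
that $y(T,\cdot)=0$ if and only if $v=0$ on $(T,\infty)$,
\begin{equation}\label{rows}
Q_kv=0\quad\text{on }(T-a_k,T),\qquad k\neq i,
\end{equation}
and $Q_iv(t)+\int_0^\infty g(s)\cdot v(t+s)\,ds=0$ for $t>T-a_i$. The row $Q_i$
is a combination of the preceding ones, so the term $Q_iv(t)$ vanishes by
\eqref{rows}. The integral is $\check\theta*(\nu\cdot v+\check h*v_m)$. By
Theorem \ref{titch}, the last condition is thus equivalent to
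\begin{equation}\label{filter}
\nu\cdot v+\check h*v_m=0\quad\text{on }(b_m-\sigma,\infty),
\end{equation}
in the sense of distributions.

\item \emph{Choice of $h$.} Let $(\sigma_k,\gamma_k)_{k\geq1}$ list all the
pairs of rational numbers with $0<\sigma_k<D$ and
$0<\gamma_k\leq\omega(T_+-\sigma_k)$, each pair occurring infinitely often.
Since $\omega$ is nonincreasing and right-continuous,
\begin{equation}\label{sup}
\sup\ens{\gamma_k:\sigma_k<\sigma}=\omega(T).
\end{equation}
Fix $\eta\in C_c^\infty(0,1)$ with $\eta\geq0$ and $\int\eta=1$, and set
$$
\eta_k(t)=2k\,\eta(kt)\cos(\xi_kt),\qquad
\hat\eta_k(\xi)=\hat\eta\Big(\frac{\xi-\xi_k}k\Big)
+\hat\eta\Big(\frac{\xi+\xi_k}k\Big).
$$
First choose $\beta_k\geq k$ so large that, whatever $\xi_k>0$ is,
$\gamma_k\abs{\hat\eta_k}\leq2^{-k}$ outside the set
$Z_k=\ens{\xi:\big|\abs\xi-\xi_k\big|\leq\beta_k}$. Then choose
$\xi_k\geq k^2+\beta_k$ by induction so that
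$\operatorname{dist}(Z_k,Z_l)\geq\gamma_k+\gamma_l$ for $k\neq l$.

The sum $\sum_l\gamma_l\abs{\hat\eta_l}$ is at most $1+2\gamma_k$ on $Z_k$, and
at most $1$ outside all these sets. If $\pm\xi_k+\zeta\in Z_l$ with $l\neq k$,
then $\gamma_l\leq\abs\zeta$. Therefore
\begin{equation}\label{dom}
\sum_l\gamma_l\abs{\hat\eta_l(\pm\xi_k+\zeta)}\leq1+2\gamma_k+2\abs\zeta,
\qquad k\geq1,\ \zeta\in\R.
\end{equation}
In particular, the series
$$h=\sum_k\gamma_k\eta_k(\cdot-\sigma_k),\qquad
h_\sigma=\sum_{k:\,\sigma_k<\sigma}\gamma_k\eta_k(\cdot-\sigma_k)$$
converge as tempered distributions, with supports in $[0,D+1]$. The difference
$h-h_\sigma$ is supported in $[\sigma,\infty)$, and \eqref{sup} gives
$|\hat h_\sigma|\leq1+2\omega(T)$.

\item \emph{Upper bound.} Assume $\omega(T)<+\infty$ and let $y^0$ be given. We
apply Lemma \ref{lem alg}(b) at each $t\in(0,b_m)$. This gives
$v^0\in L^2(0,b_m)^m$, with $\norm{v^0}\leq C\norm{y^0}$, that takes the values
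prescribed by $y^0$ and satisfies \eqref{rows} for $k<i$. Set
$$v=v^0-\one_{(b_m-\sigma,b_m)}\big(\nu\cdot v^0+\check h_\sigma*v^0_m\big)\nu.$$
By \eqref{window} and the choice of $\nu$, the function $v$ still takes the
prescribed values and satisfies \eqref{rows} for $k<i$. It satisfies
\eqref{rows} for $k>i$ because it vanishes after $b_m$. On
$(b_m-\sigma,\infty)$ we have $\check h*v_m=\check h_\sigma*v_m^0$, and this
function vanishes after $b_m$, so \eqref{filter} holds. We obtain a null
control with $\norm u\leq\norm v\leq C\omega(T)\norm{y^0}$.

\item \emph{Lower bound.} Assume $\cost_M(T)<+\infty$. Fix a pair
$(\sigma',\gamma)$ of the list with $\sigma'<\sigma$, and let $k\to\infty$
along the indices at which it occurs. Take a nonzero real
$\varphi\in C_c^\infty(b_m-\sigma+\sigma',b_m)$ and set
$\varphi_k(t)=\varphi(t)\cos(\xi_kt)$. For each $\zeta\in\R$,
$$e^{\mathrm i\sigma'(\pm\xi_k+\zeta)}\hat h(\pm\xi_k+\zeta)\longrightarrow
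\gamma.$$
Indeed, the $k$-th term of the series tends to $\gamma$, while for
$k\geq\abs\zeta$ the term of index $l\neq k$ is at most $2^{-l}$ in modulus, and
it tends to zero for each fixed $l$. By \eqref{dom}, dominated convergence and
Plancherel's theorem,
\begin{equation}\label{limit}
\norm{h*\tau_{\sigma'}\varphi_k-\gamma\varphi_k}\longrightarrow0.
\end{equation}

Take $y_m^0(x)=\varphi_k(-\phi_m(x))$, the other components being zero, and a
null control $u$ of minimal norm. Then
$\norm u\leq C\cost_M(T)\norm{\varphi_k}$. We have $v_m=\varphi_k$ on $(0,b_m)$
and $\norm{\nu\cdot v}\leq\norm u$, and $\norm{v_m}$ is bounded in $k$. The
function $\tau_{\sigma'}\varphi_k$ is supported in $(b_m-\sigma,\infty)$, so we
can use it to test \eqref{filter}. With \eqref{limit}, this gives
$$
\gamma\norm{\varphi_k}^2+o(1)
=\langle v_m,h*\tau_{\sigma'}\varphi_k\rangle
=-\langle\nu\cdot v,\tau_{\sigma'}\varphi_k\rangle
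\leq C\cost_M(T)\norm{\varphi_k}^2.
$$
Since $\norm{\varphi_k}^2\to\norm\varphi^2/2$, we get
$\gamma\leq C\cost_M(T)$. By \eqref{sup}, $\omega(T)\leq C\cost_M(T)$.\qedhere
\end{enumerate}
\end{proof}

\section{Proof of the main result}\label{sect proof}

\begin{proof}[Proof of Theorem \ref{thm fixed}]
For $T\geq\TR$, use \eqref{russell} and Proposition \ref{prop exp}. For
$T_+<T<\TR$, the upper bound follows from Lemma \ref{lem adm}(a) and
Proposition \ref{prop up}, and the lower bound is Proposition
\ref{prop double}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use \eqref{range} and the monotonicity of $\cost_M$ throughout.
\begin{enumerate}
\item \emph{Type I.} Take $\epsilon_0=1$. The lower bound is Proposition
\ref{prop exp} with $T=\TR+1$. If $T_-=\TR$, the upper bound is
\eqref{russell}. Otherwise $m=1$ and $\rho_0=0$, and we take $\alpha$ from
Lemma \ref{lem adm}(b). For $T=T(\alpha)\leq\Tinf(M)$, the function
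$v=\bar v\,\one_{(0,b_1)}$ satisfies \eqref{initial} and \eqref{square}.
Proposition \ref{prop red} gives $\cost_M(T)\leq e^{CR}$.

\item \emph{Type II, upper bound.} By Proposition \ref{prop up}, we only need
an admissible $\alpha$ with $T(\alpha)\leq\Tinf(M)$. If $T_-=T_+$, Lemma
\ref{lem adm}(a) provides one. If $T_-<T_+$, then $\rho_0\geq m-1$ because the
pair is not of type III. Lemma \ref{lem alg}(c) then gives $\J=\ens m$ and
$m\leq p$, so Lemma \ref{lem adm}(b) applies.

\item \emph{Type II, lower bound.} Here $m\geq2$ and $T_-<\TR$. If $\rho_0$
were zero, we would have $T_+=\TR>T_-$ and the pair would be of type III. So
$\rho_0\geq1$ and $T_+\leq\max\ens{T_-,a_2+b_m}<\TR$. We take
$\epsilon_0=\min\ens{1,\TR-T_+}$ and apply Proposition \ref{prop double} with
$T=T_++\epsilon\geq\Tinf(M)+\epsilon$.

\item \emph{Type III.} Take $\epsilon_0=\min\ens{1,T_+-T_0}$, and apply Theorem
\ref{thm profile} to a constant function $\omega=\gamma\in[1,\infty)$. The
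resulting $M$ satisfies $\Tinf(M)\leq T_0$, so
$$\worst(R,\epsilon)\geq\cost_M(T_0+\epsilon)\geq\gamma/C.$$
As $\gamma$ is arbitrary, $\worst(R,\epsilon)=+\infty$.\qedhere
\end{enumerate}
\end{proof}

\section{Example}\label{sect ex}

We verify the claims of Example \ref{ex}, starting with $m=p=2$. For the first
matrix, $(r_1,c_1)=(1,2)$, so $T_-=\TR$ and the pair is of type I. For the
second one, which is the matrix of the example in \cite{HOX26}, we have
$$\rho_0=1=m-1,\qquad T_+=\max\ens{T_3+T_1,\ T_4+T_2}<T_3+T_2=\TR.$$
The pair is of type II, and the worst-case cost is doubly exponential at every
time strictly between these two values. For the third matrix, $\rho_0=0$ and
$T_-=\max\ens{T_2,T_3,T_4+T_1}<T_+=\TR$, which gives type III.

For $m=p=3$ and $Q=\diag(1,0,0)$, we have $\rho_0=1=m-2$ and
$$T_-=\max\ens{T_3,\ T_4+T_1}<\TR,\qquad T_+=\max\ens{T_4+T_1,\ T_5+T_3}.$$
Hence $T_-<T_+$ exactly when $T_5+T_3>T_4+T_1$.

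\end{document}
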